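# A Short Proof of No-Regret Learning and Convergence for Stochastic Aggregative Games over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lei, Yi and Li stated regret bounds and an almost sure convergence theorem for distributed mirror descent in stochastic aggregative games. This note gives a short, self-contained analysis of their algorithm. The network is handled by one potential, the sum of pairwise distances between the players' estimates, whose decrease follows from the triangle inequality. No mixing theorem is invoked. The convergence theorem is proved in full, with two of its hypotheses removed. The two regret inequalities are false as printed, as we show by examples. We prove corrected versions that keep the $O(\sqrt K)$ rate, and the network term of the variational bound improves by a factor equal to the number of players.

**Key Words:** Aggregative Games, Average Tracking, Regret, Mirror Descent

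## 1 Introduction

In an aggregative game, a player is affected by its rivals only through a sum of contributions. Over a network this sum must be estimated from local messages while the strategies keep changing. Lei, Yi and Li [1] combine such an estimator with stochastic mirror descent. They state regret bounds for convex games [1, Theorem 1] and almost sure convergence for strictly monotone games [1, Theorem 2].

Their analysis follows [2] for the network and [3] for mirror descent. The network argument has three layers. First, a geometric bound on products of the weight matrices is imported. Its polynomial rate comes from the variance argument of [4], which sorts the values, follows the first communication across each cut, and minimizes a quadratic form. Second, the tracking error is expanded as a convolution. Third, the resulting double sums are estimated, once for each theorem. The same imported bound and expansion appear in the recent work [5] on multi-cluster games, while [6] treats unbalanced graphs by push-sum, assuming bounded sampled gradients.

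This note makes three contributions.

1) We replace those three layers by a direct argument. Each averaging step lowers the sum of pairwise distances by at least the weighted length of the links it uses. Telescoping then bounds the total tracking error by the total movement of the players.

2) We prove [1, Theorem 2] without its Lipschitz assumption and without monotone steplengths. It suffices that the tracking error tends to zero, so no rate or weighted summability is needed.

3) We disprove both inequalities of [1, Theorem 1] as printed, and derive corrected ones from a single estimate. Our Theorem 1 is therefore a repair of that statement: the variational regret needs a fixed comparator, and the cost regret needs a variance term.

Several ingredients are borrowed. Sums of absolute differences serve as a progress measure for pairwise gossip in [7], and summing link lengths over time is the idea of the $s$-energy [8]. Inequality (17) below is a first-power analogue of the variance identity in [4], and we are not aware of its earlier use in this setting. The mirror descent calculations and the second-moment bound on the noise are standard [9–11]. The last step of the convergence proof is a trapping argument in the style of [12]. Beyond elementary facts, we use only the existence of solutions to variational inequalities [13] and the almost sure convergence of $L^2$-bounded martingales [14, Section 12.1].

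Section 2 describes the game, and Section 3 states the algorithm and the results. Section 4 contains the proofs, Section 5 the counterexamples, and Section 6 the conclusions.

**Notations:** The norm $\|\cdot\|$ is Euclidean and $\mathcal N=\{1,\dots,N\}$. A matrix $W=[w_{ij}]$ acts on $u=(u_1,\dots,u_N)\in(\mathbb R^m)^N$ by $(Wu)_i=\sum_j w_{ij}u_j$. It is doubly stochastic if it is nonnegative and all its rows and columns sum to one.

## 2 Problem Formulation

This section recalls the model of [1].

### 2.1 Problem Statement

Player $i\in\mathcal N$ chooses $x_i\in X_i\subset\mathbb R^{m_i}$ to minimize an expected cost $f_i(x_i,\sigma(x))$, where $\sigma(x)=\sum_j h_j(x_j)\in\mathbb R^m$. Put $X=\prod_iX_i$ and

$$F_i(x_i,z)\triangleq\nabla_{x_i}f_i(x_i,z)+\nabla h_i(x_i)\nabla_zf_i(x_i,z),\qquad \phi_i(x)\triangleq F_i(x_i,\sigma(x)).\tag{1}$$

Thus $\phi=(\phi_i)_{i\in\mathcal N}$ collects the gradients of the players' costs in their own strategies.

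At stage $k$, player $i$ plays $x_{i,k}$, communicates with weights $W_k=[w_{ij,k}]$, and forms an estimate $z_{i,k}$ of $\sigma(x_k)$. Its cost regret is

$$R_{i,K}\triangleq\max_{y\in X_i}\sum_{k=1}^K\Big[f_i(x_{i,k},z_{i,k})-f_i\big(y,h_i(y)+z_{i,k}-h_i(x_{i,k})\big)\Big].\tag{2}$$

We distinguish two variational regrets:

$$\mathrm{VR}_K\triangleq\sum_{k=0}^K\max_{y\in X}\langle\phi(x_k),x_k-y\rangle,\qquad \mathrm{SR}_K\triangleq\max_{y\in X}\sum_{k=0}^K\langle\phi(x_k),x_k-y\rangle.\tag{3}$$

The statement in [1] concerns $\mathrm{VR}_K$, but its proof estimates the expected sum for one fixed $y$. Example 1 shows that $\mathrm{VR}_K$ can grow linearly. We bound the static regret $\mathrm{SR}_K$, with the maximum inside the expectation.

### 2.2 Assumptions

**Assumption 1.** *Each $W_k$ is doubly stochastic with positive diagonal, and its positive entries are at least $\mu\in(0,1)$. There is an integer $B\ge1$ such that, for all $k\ge0$, the edges $(j,i)$ with $w_{ij,l}>0$ for some $l\in\{k+1,\dots,k+B\}$ form a strongly connected graph on $\mathcal N$.*

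The positive diagonal is explicit in [2, 4] and implicit in [1]. Example 3 shows that it cannot be omitted.

**Assumption 2.** *Each $X_i$ is nonempty, compact and convex. The maps $f_i$ and $h_i$ are continuously differentiable on $X_i\times\mathbb R^m$ and $X_i$, respectively. The cost $f_i(x_i,\sigma(x))$ is convex in $x_i$ for all feasible rival strategies $x_{-i}$.*

**Assumption 3.** *Each $h_i$ is $L_{hi}$-Lipschitz. Each $F_i(x_i,\cdot)$ is Lipschitz on bounded sets, uniformly in $x_i\in X_i$.*

**Assumption 4.** *Let $\mathcal F_k$ be the history before the samples of stage $k$ are drawn. Player $i$ observes $q_{i,k}=F_i(x_{i,k},z_{i,k})+\zeta_{i,k}$, where*

$$\mathbb E[\zeta_{i,k}\mid\mathcal F_k]=0,\qquad\mathbb E[\|\zeta_{i,k}\|^2\mid\mathcal F_k]\le\nu_i^2.\tag{4}$$

**Remark 1.** By the players' first-order conditions, $x^*\in X$ is a Nash equilibrium exactly when

$$\langle\phi(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in X.\tag{5}$$

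Such a point exists for every continuous $\phi$ on a nonempty compact convex set [13, Corollary 2.2.5].

## 3 Algorithm and Main Results

We now recall the algorithm and state its guarantees.

### 3.1 Mirror Descent

Player $i$ uses a continuously differentiable, $\sigma_i$-strongly convex function $r_i$ on $X_i$. Its Bregman divergence satisfies

$$D_i(y,x)\triangleq r_i(y)-r_i(x)-\langle\nabla r_i(x),y-x\rangle\ge\tfrac{\sigma_i}2\|y-x\|^2.\tag{6}$$

For strategy profiles write $D(y,x)=\sum_iD_i(y_i,x_i)$. By continuity, $D(y,x)\to0$ as $x\to y$. This property is called reciprocity.

### 3.2 Distributed Learning Algorithm

**Algorithm 1** ([1]). Start from $x_{i,0}\in X_i$ and $v_{i,0}=h_i(x_{i,0})$. For $k\ge0$, with steplength $\alpha_k>0$, set

$$\hat v_{i,k+1}=\sum_jw_{ij,k}v_{j,k},\qquad z_{i,k}=N\hat v_{i,k+1},\tag{7}$$

$$x_{i,k+1}=\operatorname*{argmin}_{y\in X_i}\big\{\alpha_k\langle q_{i,k},y\rangle+D_i(y,x_{i,k})\big\},\tag{8}$$

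$$v_{i,k+1}=\hat v_{i,k+1}+h_i(x_{i,k+1})-h_i(x_{i,k}).\tag{9}$$

Both $x_{i,k}$ and $z_{i,k}$ are $\mathcal F_k$-measurable. We abbreviate $F_{i,k}=F_i(x_{i,k},z_{i,k})$.

### 3.3 Main Results

Let $M_i=\max_{X_i}\|x_i\|$, $M_H=\sum_j\max_{X_j}\|h_j\|$ and $R_i=\max_{X_i\times X_i}D_i$. Define

$$\Gamma\triangleq\frac{2BN^2}\mu,\qquad\tilde C\triangleq M_H+\Gamma\sum_jL_{hj}M_j,\qquad C_i\triangleq N\tilde CL_{fi}+\max_X\|\phi_i\|,\tag{10}$$

where $L_{fi}$ is a Lipschitz constant of $F_i(x_i,\cdot)$ on the ball $Z=\{z:\|z\|\le M_H+N\tilde C\}$. The bounds consist of a learning term and a tracking term:

$$Q_{i,K}\triangleq\frac{R_i}{\alpha_K}+\frac{C_i^2+\nu_i^2}{2\sigma_i}\sum_{k=0}^K\alpha_k+\nu_i\sqrt{\frac{2R_i(K+1)}{\sigma_i}},\tag{11}$$

$$T_K\triangleq\Gamma\Big(M_H+\sum_j\frac{L_{hj}(C_j+\nu_j)}{\sigma_j}\sum_{k=0}^K\alpha_k\Big).\tag{12}$$

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 with any nonincreasing steplengths satisfies, for all $K\ge1$,*

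$$\mathbb E[\mathrm{SR}_K]\le\sum_i\big(Q_{i,K}+2M_iL_{fi}T_K\big),\tag{13}$$

$$\mathbb E[R_{i,K}]\le Q_{i,K}+4M_iL_{fi}T_K,\qquad i\in\mathcal N.\tag{14}$$

*If $y\mapsto f_i(y,h_i(y)+w)$ is convex for every $w\in\mathbb R^m$, then $\mathbb E[R_{i,K}]\le Q_{i,K}$.*

The last clause covers the convexity used in [1, Eq. (32)], where $w=z_{i,k}-h_i(x_{i,k})$ need not come from feasible rival strategies. Bound (14) does not require it.

Since $\sum_{k=0}^K(k+1)^{-1/2}\le2\sqrt{K+1}$, we obtain the following rate.

**Corollary 1.** *Under Assumptions 1–4 with $\alpha_k=1/\sqrt{k+1}$, both $\mathbb E[\mathrm{SR}_K]$ and $\mathbb E[R_{i,K}]$ are at most $O(\sqrt K)$.*

**Remark 2.** The arithmetic–geometric mean inequality and $(K+1)\alpha_K\le\sum_{k\le K}\alpha_k$ give

$$Q_{i,K}\le\frac{2R_i}{\alpha_K}+\frac{C_i^2+2\nu_i^2}{2\sigma_i}\sum_{k=0}^K\alpha_k.$$

So both bounds have the form $c_1+c_2/\alpha_K+c_3\sum_{k\le K}\alpha_k$ used in [1]. The network constants there are $\theta=(1-a)^{-2}$ and $\beta=(1-a)^{1/B}$, with $a=\mu/(4N^2)$. From $1-\beta\le-\ln\beta\le a/(B(1-a))$ we get $2\Gamma\le\theta/(1-\beta)$. Hence our $\tilde C$ and $C_i$ are no larger than those of [1], and the tracking term in (13) is at most $1/N$ times the corresponding part of [1, Eq. (16)].

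Convergence requires two further conditions.

**Assumption 5.** *For distinct $x,x'\in X$, $\langle\phi(x)-\phi(x'),x-x'\rangle>0$.*

**Assumption 6.** *The steplengths satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.*

For an equilibrium $x^*$, Assumption 5 and (5) give

$$g(x)\triangleq\langle\phi(x),x-x^*\rangle>0\quad\text{for all }x\in X\setminus\{x^*\}.\tag{15}$$

In particular, no other point solves (5).

**Theorem 2.** *Under Assumptions 1, 2, 4, 5 and 6, the iterates of Algorithm 1 converge almost surely to the unique Nash equilibrium $x^*$.*

This contains [1, Theorem 2], which also requires Assumption 3 and nonincreasing steplengths.

## 4 Proof of Main Results

### 4.1 Preliminary Results

For $u\in(\mathbb R^m)^N$, define the seminorms

$$V(u)\triangleq\sum_{i,j}\|u_i-u_j\|,\qquad\delta(u)\triangleq\max_{i,j}\|u_i-u_j\|,$$

where the sum is over ordered pairs.

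**Lemma 1.** *Under Assumption 1, for all $u$ and all $k\ge0$,*

$$V(W_ku)\le V(u),\qquad V(W_{k+B}\cdots W_{k+1}u)\le V(u)-\mu\,\delta(u).\tag{16}$$

**Proof.** Let $u'=Wu$ with $W$ doubly stochastic. The triangle inequality gives

$$V(u')=\sum_i\sum_{l\ne i}\|u_i'-u_l'\|\le\sum_{i,j}\sum_{l\ne i}w_{lj}\|u_i'-u_j\|=\sum_{i,j}(1-w_{ij})\|u_i'-u_j\|.$$

It also gives $\sum_{i,j}\|u_i'-u_j\|\le\sum_{i,j,l}w_{il}\|u_l-u_j\|=V(u)$. Therefore

$$\sum_{i,j}w_{ij}\|u_i'-u_j\|\le V(u)-V(u'),\tag{17}$$

which proves the first claim.

Now put $u^0=u$ and $u^t=W_{k+t}u^{t-1}$ for $1\le t\le B$. On the vertex set $\mathcal N\times\{0,\dots,B\}$, join $(j,t-1)$ and $(i,t)$ by an undirected edge of length $\|u_i^t-u_j^{t-1}\|$ whenever $w_{ij,k+t}>0$. By (17), the total length of all edges is at most $(V(u^0)-V(u^B))/\mu$.

This graph is connected: the positive diagonals link all copies of each player, and the connectivity in Assumption 1 links the players. By the triangle inequality along a simple path from $(i,0)$ to $(j,0)$, the distance $\|u_i-u_j\|$ is at most the total length. □

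We next compare the tracking error with the movement of the players. Let $\Delta_{i,0}=h_i(x_{i,0})$, let $\Delta_{i,k}=h_i(x_{i,k})-h_i(x_{i,k-1})$ for $k\ge1$, and set

$$\varepsilon_k\triangleq\max_i\|z_{i,k}-\sigma(x_k)\|,\qquad d_k\triangleq\sum_i\|\Delta_{i,k}\|,\qquad\bar d\triangleq\sup_{k\ge1}d_k\le2M_H.$$

**Proposition 1.** *Under Assumptions 1 and 2, on every sample path:*

*(a) $\sum_{k=0}^K\varepsilon_k\le\Gamma\sum_{k=0}^Kd_k$ for all $K$;*

*(b) $\varepsilon_k\le N(d_0+\Gamma\bar d/2)$ for all $k$;*

*(c) if $d_k\to0$, then $\varepsilon_k\to0$.*

**Proof.** Put $u^k=(\hat v_{i,k+1})_i$, $V_k=V(u^k)$ and $\delta_k=\delta(u^k)$. By (7) and (9), $u^k=W_k(u^{k-1}+\Delta_k)$ with $u^{-1}=0$. Averaging preserves sums, so $\sum_ju_j^k=\sigma(x_k)$. Thus $z_{i,k}-\sigma(x_k)=\sum_j(u_i^k-u_j^k)$, and

$$\varepsilon_k\le\min\{N\delta_k,\;V_k/2\}.$$

Since $V$ is a seminorm and $V(\Delta_l)\le2Nd_l$, Lemma 1 gives, for any input sequence $(\Delta_l)$,

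$$V_k\le2N\sum_{l=0}^kd_l,\qquad V_{k+B}\le V_k-\mu\delta_k+2N\sum_{l=k+1}^{k+B}d_l.\tag{18}$$

For (a), replace $\Delta_l$ by zero for $l>K$, which leaves $u^0,\dots,u^K$ unchanged. Fix $r\in\{0,\dots,B-1\}$. Sum the second inequality of (18) over $k=r,r+B,\dots$ and bound $V_r$ by the first. This gives $\mu\sum_{t\ge0}\delta_{r+tB}\le2N\sum_{l=0}^Kd_l$. Adding over $r$ and using $\varepsilon_k\le N\delta_k$ proves (a).

For (b) and (c), insert $\delta_k\ge V_k/N^2$ into (18):

$$V_{k+B}\le\Big(1-\frac\mu{N^2}\Big)V_k+2N\sum_{l=k+1}^{k+B}d_l.$$

The bound $V_k\le2Nd_0+N\Gamma\bar d$ holds for $k<B$ by (18), and this recursion preserves it. That proves (b). If $d_k\to0$, the finite number $\ell=\limsup_kV_k$ satisfies $\ell\le(1-\mu/N^2)\ell$, so $\ell=0$. □

The remaining tool is the usual one-step estimate for mirror descent [9, 10].

**Lemma 2.** *The update (8) satisfies $\|x_{i,k+1}-x_{i,k}\|\le\alpha_k\|q_{i,k}\|/\sigma_i$ and, for all $y\in X_i$,*

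$$\alpha_k\langle q_{i,k},x_{i,k}-y\rangle\le D_i(y,x_{i,k})-D_i(y,x_{i,k+1})+\frac{\alpha_k^2\|q_{i,k}\|^2}{2\sigma_i}.\tag{19}$$

**Proof.** Write $x,x^+,q,\alpha$ for $x_{i,k},x_{i,k+1},q_{i,k},\alpha_k$. Optimality in (8) and the definition of $D_i$ give

$$\alpha\langle q,x^+-y\rangle\le\langle\nabla r_i(x^+)-\nabla r_i(x),y-x^+\rangle=D_i(y,x)-D_i(y,x^+)-D_i(x^+,x).$$

Taking $y=x$ and using (6) yields $\sigma_i\|x^+-x\|^2\le\alpha\|q\|\,\|x^+-x\|$, which is the first claim. For (19), add the inequality $\alpha\langle q,x-x^+\rangle\le\alpha^2\|q\|^2/(2\sigma_i)+D_i(x^+,x)$, which follows from Young's inequality and (6). □

### 4.2 Proof of Theorem 1

We have $d_0\le M_H$ and $\bar d\le2\sum_jL_{hj}M_j$, so Proposition 1(b) gives $\varepsilon_k\le N\tilde C$. Hence $z_{i,k}\in Z$ and

$$\|F_{i,k}-\phi_i(x_k)\|\le L_{fi}\varepsilon_k,\qquad\|F_{i,k}\|\le C_i,\qquad\mathbb E\|q_{i,k}\|^2\le C_i^2+\nu_i^2.$$

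By Lemma 2, $\mathbb E[d_{k+1}]\le\alpha_k\sum_jL_{hj}(C_j+\nu_j)/\sigma_j$. Proposition 1(a) then gives $\mathbb E\sum_{k=0}^K\varepsilon_k\le T_K$.

Both regret bounds will follow from

$$\mathbb E\Big[\max_{y\in X_i}\sum_{k=s}^K\langle F_{i,k},x_{i,k}-y\rangle\Big]\le Q_{i,K},\qquad s\in\{0,1\}.\tag{20}$$

To prove (20), divide (19) by $\alpha_k$ and sum. The divergences contribute at most $R_i/\alpha_s+R_i\sum_{k=s+1}^K(1/\alpha_k-1/\alpha_{k-1})=R_i/\alpha_K$. Substitute $F_{i,k}=q_{i,k}-\zeta_{i,k}$, and note that $\|y-x_{i,0}\|\le\sqrt{2R_i/\sigma_i}$ by (6). This gives

$$\begin{aligned}\sum_{k=s}^K\langle F_{i,k},x_{i,k}-y\rangle\le{}&\frac{R_i}{\alpha_K}+\sum_{k=s}^K\frac{\alpha_k\|q_{i,k}\|^2}{2\sigma_i}\\&+\sum_{k=s}^K\langle\zeta_{i,k},x_{i,0}-x_{i,k}\rangle+\sqrt{\frac{2R_i}{\sigma_i}}\,\Big\|\sum_{k=s}^K\zeta_{i,k}\Big\|.\end{aligned}$$

The right side does not involve $y$. By (4), its third term has mean zero and $\mathbb E\|\sum_{k=s}^K\zeta_{i,k}\|^2\le(K+1)\nu_i^2$. Maximizing over $y$ and taking expectations proves (20).

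(i) *Variational regret.* Replacing $F_{i,k}$ by $\phi_i(x_k)$ changes each summand in (20) by at most $2M_iL_{fi}\varepsilon_k$. Taking $s=0$ and summing over $i$ proves (13).

(ii) *Cost regret.* Let $p_k(y)=f_i(y,h_i(y)+z_{i,k}-h_i(x_{i,k}))$, so that $\nabla p_k(x_{i,k})=F_{i,k}$. If every $p_k$ is convex, (20) with $s=1$ gives $\mathbb E[R_{i,K}]\le Q_{i,K}$.

In general, compare $p_k$ with the true cost $\bar p_k(y)=f_i(y,\sigma(y,x_{-i,k}))$, which is convex. Their gradients are values of $F_i(y,\cdot)$ at two points of $Z$ that differ by $z_{i,k}-\sigma(x_k)$. So $\|\nabla p_k-\nabla\bar p_k\|\le L_{fi}\varepsilon_k$ on $X_i$, and

$$\begin{aligned}p_k(x_{i,k})-p_k(y)&\le\bar p_k(x_{i,k})-\bar p_k(y)+2M_iL_{fi}\varepsilon_k\\&\le\langle\phi_i(x_k),x_{i,k}-y\rangle+2M_iL_{fi}\varepsilon_k\\&\le\langle F_{i,k},x_{i,k}-y\rangle+4M_iL_{fi}\varepsilon_k.\end{aligned}$$

Summing and applying (20) with $s=1$ proves (14). □

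### 4.3 Proof of Theorem 2

By Proposition 1(b), all $z_{i,k}$ lie in a deterministic compact ball. On the product of $X_i$ and this ball, $F_i$ is bounded and uniformly continuous. In particular $\sup_k\mathbb E\|q_{i,k}\|^2<\infty$. Consider the series

$$\sum_k\alpha_k^2\|q_{i,k}\|^2\qquad\text{and}\qquad\sum_k\alpha_k\langle\zeta_{i,k},x_i^*-x_{i,k}\rangle.$$

The first has finite expectation, and the partial sums of the second form an $L^2$-bounded martingale. Hence both converge almost surely for every $i$. Fix a sample path on which they do.

On this path $\alpha_kq_{i,k}\to0$, so $x_{k+1}-x_k\to0$ by Lemma 2. Uniform continuity of the $h_i$ gives $d_k\to0$, and Proposition 1(c) gives $\varepsilon_k\to0$. Therefore

$$b_k\triangleq\sum_i\langle\phi_i(x_k)-F_{i,k},x_{i,k}-x_i^*\rangle\to0.$$

Absorb the tails of the two series by setting

$$U_k\triangleq D(x^*,x_k)+\sum_i\sum_{l\ge k}\Big(\frac{\alpha_l^2\|q_{i,l}\|^2}{2\sigma_i}+\alpha_l\langle\zeta_{i,l},x_i^*-x_{i,l}\rangle\Big).$$

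Then $U_k-D(x^*,x_k)\to0$. Summing (19) over $i$ with $y=x_i^*$ gives

$$U_{k+1}\le U_k-\alpha_k\big(g(x_k)-b_k\big).\tag{21}$$

Fix $\tau>0$. By reciprocity, the points $x$ with $D(x^*,x)\ge\tau$ avoid a neighborhood of $x^*$. By (15) and compactness, there is $c>0$ such that $g\ge c$ at all such points. Since $g\ge0$ everywhere, (21) shows that for all large $k$,

$$U_k\ge2\tau\ \Longrightarrow\ U_{k+1}\le U_k-c\alpha_k/2,\qquad\quad U_k<2\tau\ \Longrightarrow\ U_{k+1}<3\tau.$$

The first case cannot persist forever, because $U_k$ is bounded below and $\sum_k\alpha_k=\infty$. Once the second case occurs, the two implications keep $U_k$ below $3\tau$. As $\tau$ was arbitrary, $D(x^*,x_k)\to0$, and (6) gives $x_k\to x^*$. □

**Remark 3.** This proof needs differentiability of $r_i$ only at the iterates, together with (6) and reciprocity. It therefore also covers the entropic regularizer on a simplex used in the experiments of [1], started from a positive vector.

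## 5 Counterexamples

This section shows why the statements of [1] need the changes made above. Throughout, $r_i(x_i)=x_i^2/2$, so (8) is a projected gradient step.

**Example 1** (the comparator must be fixed). Take $N=2$, $X_i=[-1,1]$, $h_i(x_i)=x_i$, and

$$f_1(x_1,z)=x_1(z-x_1),\qquad f_2(x_2,z)=-x_2(z-x_2).$$

Use exact gradients and let all weights equal $1/2$. Assumptions 1–4 hold, $z_{i,k}=\sigma(x_k)$, and $\phi(x)=(x_2,-x_1)$.

Since $\phi(x)\perp x$, a gradient step cannot decrease $\|x\|$. The projection either does nothing or returns a boundary point of the square, whose norm is at least one. Starting from $(1,0)$, we thus have $\|x_k\|\ge1$ for all $k$. Since $\max_{y\in X}\langle\phi(x),x-y\rangle=|x_1|+|x_2|\ge\|x\|$, it follows that

$$\mathrm{VR}_K\ge K+1$$

for every choice of steplengths. For $\alpha_k=1/\sqrt{k+1}$, this contradicts [1, Eq. (16)] whatever its constants.

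**Example 2** (a variance term is needed). The cost bound [1, Eq. (17)], with its $T$ read as $K$, is

$$\mathbb E[R_{i,K}]\le\frac{C_i(C_i+\nu_i)}{\sigma_i}\sum_{k=0}^K\alpha_k+\frac{R_i}{\alpha_K}.$$

Take one player with $X_1=[0,1]$, $h_1=0$, sampled cost $\xi x$, initial point $1/3$, and $\alpha_k=1/300$. Let the independent samples $\xi$ equal $300$, $-300$ and $0$ with probabilities $2/300$, $1/300$ and $297/300$. Then $f_1(x,z)=x$, and the constants of [1] are $C_1=\sigma_1=1$, $R_1=1/2$ and $\nu_1=30$.

The three outcomes send the iterate to $0$, send it to $1$, and leave it unchanged, respectively. Thus $\mathbb E[x_{k+1}]=0.99\,\mathbb E[x_k]+1/300$, so $\mathbb E[x_k]=1/3$ and $\mathbb E[R_{1,K}]=K/3$. The claimed bound is $31(K+1)/300+150$, which is below $254$ at $K=1000$. The proof in [1] discards the mean of $\langle\zeta_{i,k},y-x_{i,k+1}\rangle$, although $x_{i,k+1}$ depends on $\zeta_{i,k}$.

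**Example 3** (the diagonal condition is needed). Let $N=2$ and let every $W_k$ swap the two estimates. Take $h_1\equiv1$, $h_2\equiv-1$, $X_i=[0,4]$, $f_i(x_i,z)=(x_i-z^2)^2/2$, and exact gradients. Then $\phi(x)=x$ is strictly monotone and $x^*=0$. However, $z_{i,k}=\pm2$ for all $k$, so iterates started at $(4,4)$ never move.

## 6 Conclusions

The network analysis of Algorithm 1 reduces to the decrease of the sum of pairwise distances. Together with the standard mirror descent inequality, this proves the convergence theorem of [1] under weaker hypotheses and gives corrected $O(\sqrt K)$ regret bounds. Lemma 1 holds in any norm, and Proposition 1 does not depend on how the strategies are updated. Both therefore apply to other schemes that track an average with doubly stochastic weights.
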